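# The Limiting Worst-Case False Alarm Rate of Residual Subspace Detection under Gaussian Temporal Compression

Claude

*Autonomous unpublished manuscript*

**Abstract** A residual subspace detector with $K$ principal components can be trained on data compressed to size $M$ across sensors or across time. The two schemes produce identically distributed eigenvalues, and hence identically distributed thresholds. We ask whether they also produce the same false alarms. For Gaussian projections and Gaussian normal traffic, they do not. Suppose that the threshold is the exact level-$\beta$ quantile computed from the compressed residual eigenvalues, with $\beta<1/2$. Sensor compression then has false alarm rate exactly $\beta$. For temporal compression, let $M\to\infty$ with $K\sqrt{2/M}\to\rho$. We prove that the largest expected false alarm rate, over all dimensions and covariance matrices, converges to $\bar F(\sqrt{c^2-\rho^2}-\rho)$ for $\rho<c$ and to $1$ for $\rho>c$. Here $\bar F$ is the standard normal tail and $\bar F(c)=\beta$. The nominal rate is therefore guaranteed asymptotically if and only if $M/K^2\to\infty$. The same curve governs the closed-form Q-statistic when no single residual eigenvalue dominates. The main tool is a finite-sample bound, with optimal leading constants, on how much PCA underestimates its own residual energy. It involves neither the leading eigenvalues nor a spectral gap.

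**Keywords** anomaly detection · residual subspace analysis · random projection · Q-statistic · false alarm rate · Gaussian comparison

## 1 Introduction

Residual subspace analysis raises an alarm when an observation lies too far from the span of the $K$ leading principal components. Its threshold is computed from the remaining eigenvalues [11], which makes it convenient for network monitoring [14]. Pham, Venkatesh, Lazarescu and Budhaditya [20] consider networks whose data matrix $X\in\mathbb R^{N\times L}$ is too large to collect, and propose two remedies.

*Case 1:* The $N$ sensors are replaced by $M$ random combinations of sensors.

*Case 2:* The $L$ snapshots are replaced by $M$ random combinations of snapshots.

For Case 1 they state that the false alarm rate changes by order $\sqrt{K/M}$, with an implied constant that depends on $K$ and the spectrum. They carry this over to Case 2 because transposition preserves singular values.

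The transposition argument shows that the two detectors have the same thresholds in distribution. A false alarm also depends on the score, and here the cases differ. In Case 2 the subspace has been fitted to the same $M$ vectors that supply the threshold, so a new snapshot tends to have a larger residual than those vectors suggest. We ask: *how large can the false alarm rate become under temporal compression, when nothing is known about the spectrum?*

Our contributions, all for Gaussian projections, are the following.

- We bound the excess of the true over the apparent residual energy by $2K(\theta_1/M+\sqrt{\theta_2/M})$ plus a remainder, where $\theta_1,\theta_2$ are the sum and the sum of squares of the residual eigenvalues. The bound holds for every covariance once $M$ is a large multiple of $K$, and neither factor $2$ can be lowered (Theorem 1).
- For Gaussian normal traffic, we determine the limiting worst-case false alarm rate at every value of $\rho=\lim K\sqrt{2/M}$ except the critical value $c$. It rises continuously from $\beta$ to $1-\beta$ and then jumps to $1$ (Theorem 2). This also gives the smallest change of nominal level that restores the guarantee (Corollary 1).
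- We show that a large spectral gap lowers the curve but leaves the jump where it is (Theorem 3).

In particular, no bound of order $\sqrt{K/M}$ with a universal constant is possible in Case 2. The false alarm rate can tend to $1$ while $K/M\to0$. The results also apply to ordinary PCA monitoring with $M$ independent centered Gaussian training samples. To our knowledge, the worst-case rate had not been determined there either.

Section 2 reviews earlier work and Section 3 gives background. Section 4 states the results, Section 5 evaluates them numerically, and Section 6 concludes. The proofs follow the conclusions.

## 2 Related Work

Three lines of work bear on the question.

The first is detection from compressed data. Ding and Kolaczyk [5] obtain the mean, variance and approximate power of the score under sensor compression. They assume a fixed number of spikes over white noise. When the covariance is estimated, they require at least as many training samples as the working dimension, and they leave the case of fewer samples open. Sharan, Gopalan and Wieder [23] approximate each score to within $\varepsilon\|x\|^2$ from a sketch. Its size is $K^2$ times a polynomial in $1/\varepsilon$, a condition number and the inverse spectral gap. They do not study thresholds.

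The second is the accuracy of empirical PCA. Reiß and Wahl [22] and Milbradt and Wahl [18] bound the reconstruction error up to constant factors. Dinh, Le and Ho [6] find the leading term of the excess risk for a separated block of bounded dimension. Han [9] obtains optimal constants in the Koltchinskii–Lounici bound [12] for the sample covariance, at a scale that grows with the largest eigenvalue. False alarms are decided at the scale $\sqrt{\theta_2}$ of the score's fluctuations. This can be far smaller than both the reconstruction error and the largest eigenvalue, and we need exact constants at that scale. Our comparison argument is in the tradition of [9,10], applied to a different functional.

The third is overfitting of residuals. Its effect on false alarms is known in process monitoring, where Ramaker et al. [21] studied the roles of the training size and the number of components. Lee, Zou and Wright [16] quantify the related shrinkage of predicted scores in spiked models. Our term $2K\theta_1/M$ is the analogue of Mallows' correction [17]. The difficulty can be avoided by calibrating on held-out data [13]. We study the eigenvalue-based threshold used in [11,14,20].

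## 3 Background

### 3.1 Residual Subspace Thresholds

Let $\Sigma=XX^T/L$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and put $\theta_i=\sum_{j>K}\lambda_j^i$. Lists of eigenvalues are padded with zeros. As in [11], a normal snapshot is $x\sim\mathcal N(0,\Sigma)$. Its squared distance from the principal subspace has the law of $\sum_{j>K}\lambda_jg_j^2$, where the $g_j$ are independent standard normals.

Let $F$ be the standard normal distribution function and $\bar F=1-F$. Fix $\beta\in(0,1/2)$ and define $c>0$ by $\bar F(c)=\beta$. The *exact threshold* is the $(1-\beta)$-quantile of $\sum_{j>K}\lambda_jg_j^2$. The *Q-statistic* [11] is its closed-form approximation

$$
Q_\beta=\theta_1\left[1+\frac{c\,h_0\sqrt{2\theta_2}}{\theta_1}+\frac{\theta_2h_0(h_0-1)}{\theta_1^2}\right]^{1/h_0},\qquad h_0=1-\frac{2\theta_1\theta_3}{3\theta_2^2}. \tag{1}
$$

We keep the sign of $h_0$ in the second term, so that (1) approximates the upper quantile also when $h_0<0$. At $h_0=0$ it is defined by continuity.

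### 3.2 Classes of Spectra

Limits are taken as $M\to\infty$. The quantities $K,N,\Sigma$ may depend on $M$, subject to $1\le K<M$ and $\lambda_{K+1}>0$. We call a sequence of covariances

- *diffuse* if $\theta_2/\lambda_{K+1}^2\to\infty$;
- *separated* if $\lambda_K/(\lambda_{K+1}+\theta_1/M)\to\infty$.

Along diffuse sequences, (1) is asymptotically exact with complete data. Otherwise it can have an approximation error unrelated to compression.

## 4 Framework and Results

### 4.1 System Setup

The projection $\Phi$ has independent $\mathcal N(0,1/M)$ entries and is independent of the snapshot $x$ being tested.

*Case 1: Sensor sub-sampling.* Here $\Phi\in\mathbb R^{M\times N}$. The detector is built from $\Phi\Sigma\Phi^T$ and applied to $\Phi x$.

*Case 2: Temporal sub-sampling.* Here $\Phi\in\mathbb R^{M\times L}$. The monitor receives $Y=L^{-1/2}X\Phi^T$ and forms $S=YY^T$. Whatever $X$ is, $S$ is distributed as the sample covariance of $M$ independent $\mathcal N(0,\Sigma)$ vectors. Let $\xi_1\ge\xi_2\ge\cdots$ and $u_1,u_2,\dots$ be its eigenvalues and eigenvectors, and put

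$$
R=I-\sum_{j\le K}u_ju_j^T,\qquad \hat\theta_i=\sum_{j>K}\xi_j^i .
$$

The threshold $\hat q$ is the exact threshold or the Q-statistic, computed from $(\xi_j)_{j>K}$. The false alarm rate is

$$
\mathrm{FA}=\Pr\big(\|Rx\|^2>\hat q\ \big|\ \Phi\big).
$$

### 4.2 Theoretical Analysis

#### 4.2.1 Case 1: Sensor sub-sampling

Given $\Phi$, the vector $\Phi x$ is Gaussian with covariance $\Phi\Sigma\Phi^T$. The exact threshold therefore gives false alarm rate $\beta$ for every $\Sigma$ and every $M>K$. The nonzero eigenvalues of $\Phi\Sigma\Phi^T$ have the same joint law as those of $S$, so the thresholds in the two cases have the same law.

#### 4.2.2 Case 2: Temporal sub-sampling

The threshold is set as if the mean score were $\hat\theta_1=\operatorname{tr}RS$. The actual mean is $\operatorname{tr}R\Sigma$. We call the difference

$$
\omega=\operatorname{tr}R(\Sigma-S)
$$

the *optimism* of the detector.

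**Theorem 1** *There are absolute constants $C,\Delta_0>0$ with the following property. Let $0<\delta\le1/2$ and suppose that $\Delta=\sqrt{K/M}+\sqrt{2\ln(1/\delta)/M}\le\Delta_0$. For every $N$ and every $\Sigma$ of rank greater than $K$, with probability at least $1-\delta$,*

$$
\omega\le 2K\left(\frac{\theta_1}{M}+\sqrt{\frac{\theta_2}{M}}\right)+C\Delta\left(K\lambda_{K+1}+\frac{K\theta_1}{M}+\sqrt{\theta_2}\right). \tag{2}
$$

Only residual eigenvalues occur in (2). With complete data the score has standard deviation $\sqrt{2\theta_2}$, so the term $2K\sqrt{\theta_2/M}$ is a shift of $K\sqrt{2/M}$ standard deviations. This identifies the relevant parameter. Define

$$
B(\rho)=\begin{cases}\bar F\big(\sqrt{c^2-\rho^2}-\rho\big),&0\le\rho<c,\\[2pt] 1,&c<\rho\le\infty .\end{cases}
$$

**Theorem 2** *Let $K\sqrt{2/M}\to\rho\in[0,\infty]$, with $\rho\ne c$.*

*(i) With the exact threshold, $\mathrm{FA}\le B(\rho)+o_P(1)$ along every sequence of covariances, and*

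$$
\sup_{N,\Sigma}\ \mathsf E[\mathrm{FA}]\longrightarrow B(\rho). \tag{3}
$$

*(ii) With the Q-statistic, $\mathrm{FA}\le B(\rho)+o_P(1)$ along every diffuse sequence, with equality along some diffuse sequence.*

A clear low-rank structure helps only in part.

**Theorem 3** *Let $K\sqrt{2/M}\to\rho<\infty$, and let the sequence of covariances be separated.*

*(i) If $\rho<c$, the exact threshold satisfies $\mathrm{FA}\le\bar F(\sqrt{c^2-\rho^2})+o_P(1)$.*

*(ii) If the sequence is also diffuse and $\theta_1/\sqrt{M\theta_2}\to b\in[0,\infty)$, then with either threshold*

$$
\mathrm{FA}\longrightarrow\bar F\big(c\sqrt{1+b^2}-\rho b\big)\quad\text{in probability}. \tag{4}
$$

For $K$ strong components over white noise, $b^2=\lim N/M$. The choice $b=\rho/\sqrt{c^2-\rho^2}$ shows that (i) is sharp. For $\rho>c$, the limit in (4) tends to $1$ as $b\to\infty$. The breakdown thus occurs even in the low-rank model that motivates the method.

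#### 4.2.3 Correcting the level

**Corollary 1** *Use the exact threshold.*

*(i) $\sup_{N,\Sigma}\mathsf E[\mathrm{FA}]\to\beta$ if and only if $K^2/M\to0$.*

*(ii) Let $K\sqrt{2/M}\to\rho<\infty$, and run the detector at nominal level $\bar F(c')$. Then $\limsup_M\sup_{N,\Sigma}\mathsf E[\mathrm{FA}]\le\beta$ if and only if*

$$
c'\ge c_*=\sqrt{(c+\rho)^2+\rho^2}.
$$

The correction depends only on $\beta$ and $\rho$, and needs no extra communication.

### 4.3 Tightness of the Bounds

The worst case has a plateau of equal eigenvalues that extends well beyond $K$, followed by many small ones.

**Proposition 1** *Let $K\sqrt{2/M}\to\rho<\infty$, $N/M\to\infty$, $b>0$ and $n=\lceil M^{3/4}\rceil$. Let $\Sigma$ have $K+n$ eigenvalues equal to $1$, and let the others be equal with sum $b\sqrt{nM}$. This sequence is diffuse,*

$$
\omega=2K\Big(\theta_1/M+\sqrt{\theta_2/M}\Big)+o_P\big(\sqrt{\theta_2}\big),
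$$

*and with either threshold $\mathrm{FA}\to\bar F\big(c\sqrt{1+b^2}-\rho(1+b)\big)$ in probability.*

For $\rho>0$, the remainder in (2) is negligible on this family and the two leading terms have limiting ratio $b$. Since $b$ is arbitrary, neither coefficient can be lowered.

The limit reflects two competing errors. Compression makes the detector overestimate the spread of the score by the factor $\sqrt{1+b^2}$. It also makes it underestimate the mean by $\rho(1+b)$ standard deviations. For large $b$, the first error prevails when $\rho<c$ and the second when $\rho>c$. This produces the jump.

### 4.4 Discussion

If the data are compressed in both directions with independent projections, we can condition on the sensor projection. Provided that it keeps more than $K$ dimensions, the upper bound of Theorem 2(i) applies unchanged.

The results have some limits. The false alarm formulas are asymptotic, and $K$ is chosen independently of the projection. We treat the Gaussian projections analyzed in [20], and not the $\pm1$ modulation proposed there for implementation. At $\rho=c$ we prove only the lower bound $1-\beta$. We do not quantify the detection power lost through the correction.

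## 5 Numerical Illustration

The long video sequences in [20] use $M=220$ and $\beta=0.005$, so that $c\approx2.576$. Table 1 evaluates our limiting formulas at $\rho=K\sqrt{2/220}$. The entries are neither simulations nor finite-sample guarantees.

**Table 1** Limiting worst-case false alarm rates at nominal level $0.5\%$.

| $K$ | $\rho$ | All spectra | Separated spectra | $c_*$ |
|---|---|---|---|---|
| 4 | 0.38 | 1.5% | 0.54% | 2.98 |
| 10 | 0.95 | 7.5% | 0.84% | 3.66 |
| 15 | 1.43 | 24% | 1.6% | 4.25 |
| 20 | 1.91 | 57% | 4.2% | 4.87 |
| 25 | 2.38 | 92% | 16% | 5.50 |
| 30 | 2.86 | 100% | 100% | 6.14 |

The choice $K=4$ reported in [20] lies in the mild range. The jump occurs near $K=27$, where $K/M$ is only about $1/8$.

## 6 Conclusions

In the Gaussian model, sensor and temporal compression give the same thresholds in law but different false alarm rates. With the exact threshold, the former is calibrated whenever $M>K$. The latter keeps its nominal rate uniformly over covariances, in the limit, exactly when $M\gg K^2$. On the scale $M\asymp K^2$ its worst-case rate follows an explicit curve, with complete breakdown below $M=2K^2/c^2$. Non-Gaussian modulation and the behavior at the critical point remain open.

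## Proof of Theorem 1

We write $\|\cdot\|$ for the Euclidean or operator norm and $C$ for absolute constants. The proofs use the following known facts. In them, $G$ is a $J\times M$ matrix with independent $\mathcal N(0,1/M)$ entries.

- **Fact 1** [2]. If $f$ is $\ell$-Lipschitz in the Frobenius norm, then $\Pr(f(G)>\mathsf Ef(G)+\ell\sqrt{2t/M})\le e^{-t}$ and $\operatorname{Var}f(G)\le\ell^2/M$.
- **Fact 2** [4,8]. For fixed $A$, $\mathsf E\|AG\|\le\|A\|+\|A\|_F/\sqrt M$. If $J\le M$, then with probability at least $1-2e^{-t}$ all $J$ singular values of $G$ are within $\sqrt{J/M}+\sqrt{2t/M}$ of $1$.
- **Fact 3** (Sudakov–Fernique; see [3]). If two separable Gaussian processes have the same mean function, and every increment of the first has variance at most that of the second, then the expected supremum of the first is at most that of the second.
- **Fact 4** [15]. If all $a_i\ge0$, then $\Pr(\sum a_i(g_i^2-1)<-2\|a\|\sqrt t)\le e^{-t}$.
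- **Fact 5** [12]. Let $1\le m\le M$, $\|\Gamma\|\le1$ and $\operatorname{tr}\Gamma\le2m$. With probability at least $1-e^{-m}$, the sample covariance of $M$ independent $\mathcal N(0,\Gamma)$ vectors is within $\epsilon_m=C_0\sqrt{m/M}$ of $\Gamma$ in norm. Here $C_0\ge1$ is absolute.
- **Fact 6** [1]. If $J\to\infty$ and $J/M\to0$, the empirical spectral distribution of $\sqrt{M/J}\,(GG^T-I)$ converges in probability to the semicircle law on $[-2,2]$.
- **Fact 7** (a consequence of Ehrhard's inequality [7]; see [19]). If $V$ is a convex function of a Gaussian vector, then $t\mapsto F^{-1}(\Pr(V\le t))$ is concave.

Restricting to the range of $\Sigma$, rotating and rescaling, we assume in all proofs that $\Sigma$ is diagonal and positive definite, with

$$
\lambda_{K+1}=1,\qquad Y=\Sigma^{1/2}G,
$$

where $G$ now has $N$ rows. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $R\Sigma R$. Let $v_j$ be the right singular vectors of $Y$, so that $Yv_j=\sqrt{\xi_j}\,u_j$.

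For an index $J$ with $K\le J\le N$ and $J<M$, split the coordinates after the first $J$. Write $\Sigma=\operatorname{diag}(\Lambda_1,\Lambda)$, and let $G_1,G_2$ be the corresponding row blocks of $G$. Set

$$
W=G_1G_1^T,\qquad Z=\Lambda^{1/2}G_2,\qquad T=\Lambda_1^{1/2}R_{11}\Lambda_1^{1/2}.
$$

Let $\Pi$ be the orthogonal projector onto $\ker G_1$. It has rank $M-J$ and is independent of $Z$. Since $T$ is a principal block of $\Sigma^{1/2}R\Sigma^{1/2}$, we have $0\preceq T\preceq\mu_1I$.

We begin with a standard regularized form of Fact 5.

**Lemma 1** *Let $K\le m\le M$ and $\epsilon_m\le1/2$, and let $\zeta_1\ge\zeta_2\ge\cdots$ be the eigenvalues of $ZZ^T$. With probability at least $1-e^{-m}$, for all $j$,*

$$
\begin{aligned}
|\xi_j-\lambda_j|&\le\epsilon_m(\lambda_j+\theta_1/m),\\
|\zeta_j-\lambda_{J+j}|&\le\epsilon_m(\lambda_{J+j}+\theta_1/m),\\
0\le\mu_j-\lambda_{K+j}&\le4\epsilon_m(\lambda_{K+j}+\theta_1/m).
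\end{aligned}
$$

*Proof.* Put $\nu=\theta_1/m$. The matrix $\Gamma=\Sigma(\Sigma+\nu I)^{-1}$ has norm at most $1$ and trace at most $K+m$. Fact 5 gives $\pm(S-\Sigma)\preceq\epsilon_m(\Sigma+\nu I)$. This relation and its lower principal block give the first two claims. Compressing it by $R$ gives $(1-\epsilon_m)\mu_j\le\xi_{K+j}+\epsilon_m\nu$, and hence the upper bound on $\mu_j$. The lower bound is Cauchy interlacing. ∎

The next identity cancels the fluctuations of the large eigenvalues.

**Lemma 2** *For $j\le K$, put*

$$
d_j=2\|Zv_j\|^2-\frac{\|Z^TZv_j\|^2+\|\Lambda^{1/2}Zv_j\|^2}{\xi_j}.
$$

*Then*

$$
\omega=\operatorname{tr}T(I-W)+\big(\operatorname{tr}\Lambda-\|Z\|_F^2\big)+\sum_{j\le K}d_j, \tag{5}
$$

$$
\Pi Z^TZv_j=\xi_j\Pi v_j, \tag{6}
$$

$$
\operatorname{tr}TW\le(J-K)\|W\|+2\sum_{j\le K}\|Zv_j\|^2. \tag{7}
$$

*Proof.* Let $Y_1=\Lambda_1^{1/2}G_1$, so that $S_{11}=Y_1Y_1^T$, and split $u_j=(u_j',u_j'')$. We have

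$$
u_j''=Zv_j/\sqrt{\xi_j},\qquad Y_1^Tu_j'=\sqrt{\xi_j}\,v_j-Z^TZv_j/\sqrt{\xi_j}.
$$

Applying $\Pi$ to the second equation gives (6). Taking its squared norm gives

$$
u_j'^{\,T}S_{11}u_j'=\xi_j-2\|Zv_j\|^2+\|Z^TZv_j\|^2/\xi_j. \tag{8}
$$

With $\Sigma'=\operatorname{diag}(S_{11},\Lambda)$, it follows that $u_j^T(S-\Sigma')u_j=d_j$. Thus (5) is the decomposition

$$
\operatorname{tr}R(\Sigma-S)=\operatorname{tr}R(\Sigma-\Sigma')+\operatorname{tr}(\Sigma'-S)+\sum_{j\le K}u_j^T(S-\Sigma')u_j .
$$

Finally, $\operatorname{tr}TW=\operatorname{tr}S_{11}-\sum_{j\le K}u_j'^{\,T}S_{11}u_j'$. To obtain (7), insert (8), and use $\sum_{j\le K}\xi_j\ge\sum_{j\le K}S_{jj}$ together with $S_{ii}\le\|W\|$ for $K<i\le J$. ∎

The leading constants come from the following lemma. Write $\eta=\sqrt{\theta_2/M}$.

**Lemma 3** *Let $J=K$. With probability at least $1-e^{-t}-e^{-M/2}$, every $j\le K$ with $\xi_j\ge1/2$ satisfies*

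$$
d_j\le2(\theta_1/M+\eta)+C(1+\eta)\sqrt{(K+t)/M}.
$$

*Proof.* Condition on $G_1$. For $\xi\ge1/2$, the diagonal matrix $D_\xi=2\Lambda-\Lambda^2/\xi$ satisfies $0\preceq D_\xi\preceq2\Lambda$. By (6),

$$
d_j\le(G_2v_j)^TD_{\xi_j}G_2v_j-\xi_j\|\Pi v_j\|^2. \tag{9}
$$

Consider the triples $(\xi,v,w)$ with $\xi\ge1/2$, $\|v\|=1$ and $\|D_\xi w\|\le2(2+\eta)$. Write $y=D_\xi w$ and $p=w^TD_\xi w+\xi\|\Pi v\|^2$, and define

$$
\Psi=\sup_{\xi,v,w}\ \big(2y^TG_2v-p\big).
$$

By Facts 1 and 2, $\|\Lambda G_2\|\le2+\eta$ with probability at least $1-e^{-M/2}$. On this event $(\xi_j,v_j,G_2v_j)$ is admissible whenever $\xi_j\ge1/2$, and (9) gives $d_j\le\Psi$. The function $\Psi$ is $4(2+\eta)$-Lipschitz in $G_2$, so by Fact 1 it remains to bound its mean.

Let $g\in\mathbb R^{N-K}$ and $h\in\mathbb R^M$ be independent vectors with independent $\mathcal N(0,1/M)$ entries. For unit vectors $v,v'$,

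$$
\begin{aligned}
&\|y-y'\|^2+\big\|\,\|y\|v-\|y'\|v'\big\|^2-\|yv^T-y'v'^T\|_F^2\\
&\qquad=(\|y\|-\|y'\|)^2+2(\|y\|\|y'\|-y^Ty')(1-v^Tv')\ \ge0 .
\end{aligned}
$$

Fact 3 therefore gives

$$
\mathsf E\Psi\le\mathsf E\sup_{\xi,v,w}\ \big(2y^Tg+2\|y\|h^Tv-p\big).
$$

Fix a triple. Choose $a$ with $\|a\|=|h^Tv|$ and $y^Ta=\|y\|h^Tv$, and put $f=g+a$. The expression under the supremum equals

$$
\begin{aligned}
2w^TD_\xi f-w^TD_\xi w-\xi\|\Pi v\|^2&\le f^TD_\xi f-\xi\|\Pi v\|^2\\
&=2f^T\Lambda f-\|\Lambda f\|^2/\xi-\xi\|\Pi v\|^2\\
&\le2\big(f^T\Lambda f-\|\Pi v\|\,\|\Lambda f\|\big).
\end{aligned}
$$

Now $f^T\Lambda f=g^T\Lambda g+a^T\Lambda g+a^T\Lambda f$. Also $\|a\|\le\|h\|$ and $\|a\|\le\|\Pi v\|+r$, where

$$
r=\|(I-\Pi)h\|+(\|\Pi h\|-1)_+ .
$$

Since $\|\Lambda f\|\le\|\Lambda g\|+\|h\|$, the supremum is at most

$$
2\Big(g^T\Lambda g+\|h\|\,\|\Lambda g\|+r\,(\|\Lambda g\|+\|h\|)\Big).
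$$

The variance bound in Fact 1 gives $(\mathsf Er^2)^{1/2}\le\sqrt{K/M}+1/\sqrt M$. By Cauchy–Schwarz,

$$
\mathsf E\Psi\le2(\theta_1/M+\eta)+4(1+\eta)\sqrt{K/M}.\qquad∎
$$

To prove the theorem, take $J=K$, $t=\ln(6/\delta)\le4\ln(1/\delta)$ and $m=M/(4C_0^2)$. For small $\Delta_0$ we have $\max(K,t)\le m\le M/2$. By Facts 2 and 4 and Lemma 1, with probability at least $1-6e^{-t}=1-\delta$ the conclusion of Lemma 3 holds together with

$$
\|I-W\|\le5\Delta\le\tfrac12,\qquad \mu_1\le C(1+\theta_1/M),\qquad \theta_1-\|Z\|_F^2\le2\sqrt{t\theta_2/M}.
$$

On this event, interlacing gives $\xi_K\ge\lambda_{\min}(S_{11})\ge1/2$, so Lemma 3 covers every $j\le K$. Moreover $\operatorname{tr}T(I-W)\le5\Delta K\mu_1$. Substituting in (5) and using $\eta\le\sqrt{\theta_1/M}\le1+\theta_1/M$ gives (2). ∎

## Proof of Theorem 2 (Upper Bound)

In this section $K\sqrt{2/M}\to\rho<\infty$. We measure errors on the scale

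$$
s=\sqrt{\theta_2+\theta_1^2/M}\ \ge1 .
$$

Both $K\theta_1/M$ and $K\eta$ are $O(s)$. For every $J$, the middle term of (5) is centered with variance at most $2\theta_2/M$, and so is $o_P(s)$. To prove a bound in probability, it suffices to prove it along a further subsequence of any given subsequence. We use this repeatedly.

### The optimism for arbitrary spectra

**Lemma 4** *Let $J=O(K)$, $H=Z^TZ-(\operatorname{tr}\Lambda/M)I$ and $\gamma=\xi_K-\|Z\|^2$. On the event $\gamma>0$,*

$$
\sum_{j\le K}\|Zv_j\|^2=\frac{K\operatorname{tr}\Lambda}{M}+o_P(s)+\left(\frac1\gamma+\frac{\|H\|}{\gamma^2}\right)O_P\!\left(\frac{\theta_2}{\sqrt M}\right).
$$

*Proof.* Put $H_0=(I-\Pi)H(I-\Pi)$ and $H_1=\Pi H(I-\Pi)$. By (6), $(\xi_jI-\Pi Z^TZ\Pi)\Pi v_j=H_1v_j$, so $\|\Pi v_j\|\le\|H_1v_j\|/\gamma$. Since the $v_j$ are orthonormal,

$$
\Big|\sum_{j\le K}v_j^THv_j\Big|\le\sqrt K\,\|H_0\|_F+\left(\frac2\gamma+\frac{\|H\|}{\gamma^2}\right)\|H_1\|_F^2 .
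$$

In any fixed orthonormal basis, each entry of $H$ has second moment at most $2\theta_2/M^2$. As $\Pi$ is independent of $H$, we get $\mathsf E\|H_0\|_F^2\le2J^2\theta_2/M^2$ and $\mathsf E\|H_1\|_F^2\le2J\theta_2/M$. Now use $K\le J=O(\sqrt M)$. ∎

**Lemma 5** *Along every sequence of covariances,*

$$
\omega\le2K\theta_1/M+2K\eta+o_P(s).
$$

*If $\theta_2$ is bounded, the term $2K\eta$ can be omitted.*

*Proof.* Suppose first that $K=o(s^2)$. For fixed $\delta$ we have $\Delta K=O(\sqrt K)=o(s)$, so the remainder in (2) is $o(s)$. If $\theta_2$ is also bounded, then $K\eta=O(1)=o(s)$.

It remains to treat $s^2=O(K)$. Then $s=O(M^{1/4})$ and $\theta_1=O(M^{3/4})$. Put $\varepsilon=M^{-1/16}$, let $n$ be the number of indices $j>K$ with $\lambda_j>1-\varepsilon$, and take $J=K+n$. We have $1\le n\le\theta_2/(1-\varepsilon)^2$. Thus $n=O(K)$ and $\sqrt n=O(s)$.

Lemma 1 with $m=M^{3/4}$ shows that, with probability tending to $1$,

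$$
\xi_K\ge1-O(M^{-1/8}),\qquad\|Z\|^2\le1-\varepsilon+O(M^{-1/8}),\qquad\mu_1=1+O(M^{-1/8}).
$$

On this event $\gamma\ge\varepsilon/2$ and $\|H\|=O(1)$. The last term in Lemma 4 is then $O_P(M^{1/8}s^2/\sqrt M)=o_P(s)$. Hence

$$
\sum_{j\le K}d_j\le2\sum_{j\le K}\|Zv_j\|^2\le2K\theta_1/M+o_P(s). \tag{10}
$$

This is trivial if $J=N$, when $Z$ is empty.

We turn to $\operatorname{tr}T(I-W)$. Fact 2 gives $\|I-W\|=O_P(\sqrt{K/M})$, and so

$$
n\|I-W\|=O_P\big(s\sqrt{nK/M}\big)=O_P(s). \tag{11}
$$

We have $\operatorname{tr}T\ge(1-\varepsilon)\operatorname{tr}R_{11}\ge(1-\varepsilon)n$. In the other direction, (7) and (10) give $\operatorname{tr}T\le(1+o_P(1))n+O_P(s)$.

Let $e_1\ge\dots\ge e_J$ be the eigenvalues of $I-W$. Since $0\preceq T/\mu_1\preceq I$,

$$
\operatorname{tr}\big[(T/\mu_1)(I-W-e_nI)\big]\le\sum_{i\le n}(e_i-e_n).
$$

The trace bounds and (11) show that $e_n(\operatorname{tr}T/\mu_1-n)$ and $(\mu_1-1)\sum_{i\le n}e_i$ are $o_P(s)$. Therefore

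$$
\operatorname{tr}T(I-W)\le\sum_{i\le n}e_i+o_P(s). \tag{12}
$$

If $nK/M\to0$, the right side is $o_P(s)$ by (11). This covers bounded $\theta_2$.

Otherwise we may assume $n\asymp K\asymp\sqrt M$ and $n/J\to p\in(0,1)$. Let $\chi(u)$ be the upper $u$-quantile of the semicircle law. Its tail function is convex on $[0,2]$, so $\chi(u)\le2-4u$ for $u\le1/2$. By symmetry, $\int_0^p\chi\le2p(1-p)$ for all $p\in(0,1)$. Facts 2 and 6, with $J^{3/2}/\sqrt M=O(s)$, now give

$$
\sum_{i\le n}e_i\le\frac{J^{3/2}}{\sqrt M}\cdot\frac{2nK}{J^2}+o_P(s)\le2K\sqrt{\frac nM}+o_P(s)\le2K\eta+o_P(s).
$$

Combining this with (5), (10) and (12) proves the lemma. ∎

### The score and the threshold

**Lemma 6** *Both $\max_j|\mu_j-\lambda_{K+j}|$ and $\max_j|\xi_{K+j}-\lambda_{K+j}|$ are $o_P(s)$. Moreover,*

$$
\sum_j\mu_j^2=\theta_2+o_P(s^2),\qquad\hat\theta_2=s^2+o_P(s^2).
$$

*Proof.* Use Lemma 1 with $J=K$ and $m=M^{3/4}$. Since $\epsilon_m\to0$ and $\epsilon_m\theta_1/m\le C_0s/\sqrt m$, both maxima are $o_P(s)$.

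Interlacing gives $\zeta_{K+j}\le\xi_{K+j}\le\zeta_j$. The nonnegative numbers $\mu_j-\lambda_{K+j}$ therefore have sum

$$
\omega+\hat\theta_1-\theta_1\le\omega+\|Z\|_F^2-\theta_1\le O_P(s),
$$

by Lemma 5. Their sum of squares is thus $o_P(s^2)$, which gives the claim for $\sum\mu_j^2$.

Let $k=\lceil M^{5/8}\rceil$. On the event of Lemma 1, both $(\xi_{K+j})_{j\le k}$ and $(\zeta_j)_{j\le k}$ lie within Euclidean distance $\epsilon_ms+C_0s\sqrt{k/m}=o(s)$ of $(\lambda_{K+j})_{j\le k}$. For the other indices, interlacing gives

$$
0\le\sum_{j>k}(\zeta_j^2-\xi_{K+j}^2)\le K\zeta_k^2\le\frac Kk\sum_j\zeta_j^2 .
$$

It remains to show that $\sum\zeta_j^2=s^2(1+o_P(1))$. The mean of this sum is $\mathsf E\|Z^TZ\|_F^2=s^2+\theta_2/M$. Its fourth root is the Schatten 4-norm of $Z$, a 1-Lipschitz function of $G_2$. By Fact 1, that norm deviates from its mean by $O(M^{-1/2})$ in $L^4$. Since $s\ge1$, the claim follows. ∎

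Pass to a subsequence along which

$$
\frac{\lambda_{K+j}}{\sqrt2\,s}\to a_j\ \ (j\ge1),\qquad\frac{\sqrt{\theta_2}}s\to\alpha,\qquad\frac{\theta_1}{s\sqrt M}\to\sigma .
$$

Then $\alpha^2+\sigma^2=1$. Define

$$
V=\sum_{j\ge1}a_j(g_j^2-1)+\Big(\alpha^2-2\sum_ja_j^2\Big)^{1/2}g_0 .
$$

We claim that, in probability, the conditional laws given $\Phi$ satisfy

$$
\frac{\|Rx\|^2-\operatorname{tr}R\Sigma}{\sqrt2\,s}\Rightarrow V,\qquad\frac{\sum_{j>K}\xi_j(g_j^2-1)}{\sqrt2\,s}\Rightarrow V+\sigma g', \tag{13}
$$

where $g'$ is another independent standard normal. Each left side has the law of $\sum b_j(g_j^2-1)$ for a nonincreasing sequence $b_j\ge0$. By Lemma 6 we may assume, along a further subsequence, that almost surely $b_j\to a_j$ for every $j$ and the variances tend to $\alpha^2$ and $1$ respectively. The cumulant of order $k\ge3$ is $2^{k-1}(k-1)!\sum b_j^k$. It converges by dominated convergence, because $b_j=O(j^{-1/2})$. The limits have finite moment generating functions near zero, so (13) follows by the method of moments.

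The law of $V+\sigma g'$ is atomless and its support is an interval. Let $q$ be its $(1-\beta)$-quantile. By (13), the exact threshold satisfies

$$
(\hat q-\hat\theta_1)/(\sqrt2\,s)\to q\quad\text{in probability}. \tag{14}
$$

If $a_1=0$, then $V=\alpha g_0$ and $q=c$. This holds in particular for diffuse sequences.

For diffuse sequences, (14) also holds for the Q-statistic. Put $w=\sqrt{2\hat\theta_2}/\hat\theta_1$ and compute $h_0$ from the $\hat\theta_i$. Both $w$ and $(1-h_0)w$ lie between $0$ and $\sqrt2\,\xi_{K+1}/\hat\theta_2^{1/2}$, which is $o_P(1)$ by Lemma 6. Hence $h_0w=o_P(1)$, and

$$
\ln\frac{\hat q}{\hat\theta_1}=\frac1{h_0}\ln\Big(1+h_0w\big(c-\tfrac12(1-h_0)w\big)\Big)=w\,(c+o_P(1)).
$$

Thus $\hat q=\hat\theta_1+(c+o_P(1))\sqrt2\,s$, as required.

When $\alpha>0$, the law of $V$ is continuous. Since $\operatorname{tr}R\Sigma=\hat\theta_1+\omega$, (13) and (14) then give

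$$
\mathrm{FA}=\bar F_V\Big(q-\frac{\omega}{\sqrt2\,s}\Big)+o_P(1),\qquad\bar F_V(t)=\Pr(V>t). \tag{15}
$$

### Non-Gaussian limits

The last lemma shows that a skewed limit $V$ cannot be the worst case.

**Lemma 7** *Let $\alpha>0$, $\rho<c$ and $z=\sqrt{c^2-\rho^2}$. Then $\bar F_V(q-\rho\sigma)\le\bar F(z)$.*

*Proof.* The finite truncations of $V$ are convex functions of Gaussian vectors. By Fact 7 and passage to the limit, $\psi(t)=F^{-1}(\Pr(V\le t))$ is concave on the open interval where it is finite. It tends to infinity with $t$.

Choose $t_0$ with $\psi(t_0)=z$. A supporting line at $t_0$ has positive slope, say $1/\ell$, so $\psi(t)\le z+(t-t_0)/\ell$ for all $t$. Equivalently, $V$ stochastically dominates $t_0+\ell(g_0-z)$. Adding $\sigma g'$ and comparing quantiles gives

$$
q\ge t_0-\ell z+c\sqrt{\ell^2+\sigma^2}\ge t_0+\rho\sigma .
$$

The last step is Cauchy–Schwarz with $c^2=z^2+\rho^2$. Hence $\bar F_V(q-\rho\sigma)\le\bar F_V(t_0)=\bar F(z)$. ∎

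We can now prove the upper bound, which is trivial for $\rho>c$. Let $\rho<c$. Lemma 5 gives

$$
\omega/(\sqrt2\,s)\le\rho(\sigma+\alpha)+o_P(1).
$$

There are three cases.

- If $\alpha=0$, then $V=0$, $\sigma=1$ and $q=c$. Since $c-\rho>0$, (13) and (14) give $\mathrm{FA}=o_P(1)$.
- If $\alpha>0$ and $a_1=0$, then (15) gives $\mathrm{FA}\le\bar F((c-\rho\sigma)/\alpha-\rho)+o_P(1)$. By Cauchy–Schwarz, $c\ge z\alpha+\rho\sigma$. Hence $\mathrm{FA}\le\bar F(z-\rho)+o_P(1)$.
- If $a_1>0$, then $s$ and $\theta_2$ are bounded. The second part of Lemma 5 gives $\omega/(\sqrt2\,s)\le\rho\sigma+o_P(1)$. By (15) and Lemma 7, $\mathrm{FA}\le\bar F(z)+o_P(1)$.

In every case $\mathrm{FA}\le B(\rho)+o_P(1)$. Diffuse sequences fall under the first two cases, so the bound holds for them with the Q-statistic too. Applying the bound to a nearly maximizing sequence, and using $0\le\mathrm{FA}\le1$, gives the upper bound in (3). ∎

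## Proof of Proposition 1 and Theorem 2 (Lower Bound)

Take $J=K+n$ and put $\kappa=\sqrt{n/M}$. The small eigenvalues equal $\lambda_N=b\sqrt{nM}/(N-J)=o(1)$. We have $\theta_2\sim n$ and $\theta_1\sim b\sqrt{nM}$. The sequence is therefore diffuse, with $\alpha=(1+b^2)^{-1/2}$ and $\sigma=b\alpha$.

Since $K/J\to0$, Facts 2 and 6 show that the $K$ largest eigenvalues of $W$ are $1+(2+o_P(1))\kappa$, uniformly. Since $(N-J)/M\to\infty$, Fact 2 applied to a rescaled $G_2^T$ gives $\|Z^TZ-b\kappa I\|=o_P(\kappa)$. As $Y^TY=G_1^TG_1+Z^TZ$, we obtain, uniformly in $j\le K$,

$$
\xi_j=1+(2+b+o_P(1))\kappa,
$$

$$
u_j^T\Sigma u_j=1-(1-\lambda_N)\frac{\|Zv_j\|^2}{\xi_j}=1-(b+o_P(1))\kappa .
$$

Also $\operatorname{tr}(\Sigma-S)$ is centered with variance $2\operatorname{tr}(\Sigma^2)/M=o(1)$. Thus

$$
\omega=\operatorname{tr}(\Sigma-S)+\sum_{j\le K}(\xi_j-u_j^T\Sigma u_j)=2K(1+b)\kappa+o_P(\sqrt n).
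$$

This is the stated formula for $\omega$. It gives $\omega/(\sqrt2\,s)\to\rho(1+b)\alpha$, and (15) with $V=\alpha g_0$ and $q=c$ completes the proof of Proposition 1.

For finite $\rho$,

$$
\inf_{b>0}\big(c\sqrt{1+b^2}-\rho(1+b)\big)=\begin{cases}\sqrt{c^2-\rho^2}-\rho,&\rho\le c,\\-\infty,&\rho>c.\end{cases}
$$

A diagonal choice of $b$ yields a diffuse sequence along which $\mathrm{FA}\to B(\rho)$ in probability, with either threshold. At $\rho=c$ it yields the limit $1-\beta$.

Finally, let $\rho=\infty$. Take $\Sigma=I_N$ and let $N\to\infty$ with $M,K$ fixed. Then $\|Rx\|^2/N\to1$, and $\xi_j/N\to1/M$ for $j\le M$. Hence $\hat q/N$ converges to $1/M$ times the threshold for $M-K$ unit eigenvalues. That threshold is at most $M-K+C_\beta\sqrt M$ for a constant $C_\beta$. This follows from Chebyshev's inequality for the exact threshold, and from (1) with $h_0=1/3$ for the Q-statistic. Once $K>C_\beta\sqrt M$, we get $\mathsf E[\mathrm{FA}]\to1$ as $N\to\infty$. Letting $N$ grow fast enough with $M$ completes the proof of Theorem 2. ∎

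## Proof of Theorem 3

Take $J=K$. By Fact 2 and separation,

$$
\xi_K\ge(1-o_P(1))\lambda_K,\qquad 1+\|Z\|^2+\|H\|=O_P(1+\theta_1/M)=o_P(\lambda_K).
$$

The last term in Lemma 4 is therefore $O_P(s\eta/\lambda_K)=o_P(s)$, so

$$
\sum_{j\le K}\|Zv_j\|^2=K\theta_1/M+o_P(s).
$$

The same bounds give $d_j=(2-o_P(1))\|Zv_j\|^2$, uniformly in $j\le K$. By (7), $\operatorname{tr}T=O_P(s)$, and hence $\operatorname{tr}T(I-W)=o_P(s)$. Now (5) yields

$$
\omega=2K\theta_1/M+o_P(s).
$$

Along the subsequences used above, this says that $\omega/(\sqrt2\,s)\to\rho\sigma$. Part (i) follows from (15) and Lemma 7 when $\alpha>0$. When $\alpha=0$, we have $\mathrm{FA}=o_P(1)$ as before. In part (ii), $\alpha=(1+b^2)^{-1/2}$, $\sigma=b\alpha$, $V=\alpha g_0$ and $q=c$, so (15) gives (4). ∎

## Proof of Corollary 1

We have $B(0)=\beta$, and $B(\rho)>\beta$ for positive $\rho\ne c$. At $\rho=c$ the lower bound is $1-\beta>\beta$. Passing to subsequences proves (i).

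For (ii), if $c'>\rho$, Theorem 2 gives the limit $\bar F(\sqrt{c'^2-\rho^2}-\rho)$. This is at most $\bar F(c)$ exactly when $c'\ge c_*$. Since $c_*>\rho$ and the false alarm rate is nonincreasing in $c'$, every $c'\le\rho$ fails as well. ∎

## References

1. Bai, Z.D., Yin, Y.Q.: Convergence to the semicircle law. Ann. Probab. **16**(2), 863–875 (1988)
2. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
3. Chatterjee, S.: An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424 (2005)
4. Davidson, K., Szarek, S.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. 1, pp. 317–366 (2001)
5. Ding, Q., Kolaczyk, E.: A compressed PCA subspace method for anomaly detection in high-dimensional data. IEEE Trans. Inf. Theory **59**(11) (2013). arXiv:1109.4408
6. Dinh, T.H., Le, C.T., Ho, M.T.: Spectral reduction of sample covariance matrices and applications to principal component analysis. arXiv:2612.16989 (2026)
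7. Ehrhard, A.: Symétrisation dans l'espace de Gauss. Math. Scand. **53**, 281–301 (1983)
8. Halko, N., Martinsson, P.G., Tropp, J.: Finding structure with randomness. SIAM Review **53**(2), 217–288 (2011)
9. Han, Q.: Exact spectral norm error of sample covariance. arXiv:2207.13594 (2022)
10. van Handel, R.: Structured random matrices. In: Convexity and Concentration, pp. 107–156. Springer (2017)
11. Jackson, J.E., Mudholkar, G.: Control procedures for residuals associated with principal component analysis. Technometrics **21**(3), 341–349 (1979)
12. Koltchinskii, V., Lounici, K.: Concentration inequalities and moment bounds for sample covariance operators. Bernoulli **23**(1), 110–133 (2017)
13. Kurt, M.N., Yilmaz, Y., Wang, X.: Real-time nonparametric anomaly detection in high-dimensional settings. arXiv:1809.05250 (2018)
14. Lakhina, A., Crovella, M., Diot, C.: Diagnosing network-wide traffic anomalies. In: Proc. ACM SIGCOMM (2004)
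15. Laurent, B., Massart, P.: Adaptive estimation of a quadratic functional by model selection. Ann. Statist. **28**(5), 1302–1338 (2000)
16. Lee, S., Zou, F., Wright, F.: Convergence and prediction of principal component scores in high-dimensional settings. Ann. Statist. **38**(6), 3605–3629 (2010)
17. Mallows, C.: Some comments on $C_p$. Technometrics **15**(4), 661–675 (1973)
18. Milbradt, C., Wahl, M.: High-probability bounds for the reconstruction error of PCA. arXiv:1909.10787 (2019)
19. Paouris, G., Valettas, P.: A Gaussian small deviation inequality for convex functions. Ann. Probab. **46**(3), 1441–1454 (2018)
20. Pham, D.S., Venkatesh, S., Lazarescu, M., Budhaditya, S.: Anomaly detection in large-scale data stream networks. Data Mining and Knowledge Discovery **28**(1), 145–189 (2014)
21. Ramaker, H.J., van Sprang, E., Westerhuis, J., Smilde, A.: The effect of the size of the training set and number of principal components on the false alarm rate in statistical process monitoring. Chemom. Intell. Lab. Syst. **73**, 181–187 (2004)
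22. Reiß, M., Wahl, M.: Nonasymptotic upper bounds for the reconstruction error of PCA. Ann. Statist. **48**(2), 1098–1123 (2020)
23. Sharan, V., Gopalan, P., Wieder, U.: Efficient anomaly detection via matrix sketching. In: Proc. NeurIPS (2018). arXiv:1804.03065
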